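\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}[assumption]{Condition}

\newcommand{\xhdr}[1]{\par\medskip\noindent{\bfseries #1}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\Aset}{\mathcal A}
\newcommand{\Null}{\mathtt{null}}
\newcommand{\VUB}{V^{\mathrm{UB}}}
\newcommand{\DT}{\mathcal D_T^{\circ}}
\newcommand{\tin}{t_{\mathrm{init}}}
\newcommand{\dest}{\delta_{\mathrm{est}}}
\newcommand{\dcov}{\delta_{\mathrm{cov}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
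\newcommand{\ROPD}{\textsc{ROPD}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Viol}{Viol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Regret Guarantees for\\ Corruption-Robust Sparse Contextual Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the analysis of sparse linear contextual bandits with knapsacks when both rewards and consumptions can be corrupted. Wang, Li, Zong, Ma and Jiang (2026) prove a modular regret theorem for their algorithm \ROPD. Given a corruption bound $\Gamma$, it yields regret $\wt O(T^{2/3}+\Gamma T^{1/3})$ with forced exploration and $\wt O(\sqrt T+\Gamma)$ on-policy. We give a short, self-contained proof of this theorem, of both rates, and of their extension to unknown corruption. The algorithms and their tuning are unchanged, and no assumption is added. One drift inequality handles prices, corrupted accounting, and stopping. The Lasso analysis needs no cone and no case distinction, the design analysis needs no nets, and one sorting argument sums the confidence widths in every regime. Several bounds improve as a result. In particular, the on-policy algorithm for unknown corruption has corruption-free regret $\wt O(T^{3/4})$ without the recommendation-coverage condition.
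\end{abstract}

\section{Introduction}

In a contextual bandit with knapsacks, each action earns a reward and draws on finite budgets, and the learner must discover both effects as it goes \citep{bks,ad}. \citet{wang} consider a sparse linear version in which an adversary alters both kinds of feedback. A false consumption report enters the regression, the resource prices, and the account that decides when play stops.

Their main theorem bounds the regret of an algorithm called Robust Optimistic Primal--Dual (\ROPD) when a corruption bound is known. It applies to any estimator with valid, summable confidence widths. They derive explicit rates for a constrained Lasso, and they treat unknown corruption with a second algorithm, Shared-Grid.

We prove these results with much less machinery. Table~\ref{tab:overview} shows what replaces each step. The main theorem follows from Lemma~\ref{lem:drift} and one line of optimism, and that proof (Appendix~\ref{app:drift}--\ref{app:main}) does not depend on the other appendices. Beyond elementary inequalities, the only result we quote is Ville's maximal inequality.

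\begin{table}[ht]
\centering\small
\caption{Steps of the original proof and their replacements.}
\label{tab:overview}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Step & \citet{wang} & This paper\\
\midrule
Allocation & Regret against the best fixed price, two regret conversions, a stopping certificate & One drift inequality (Lemma~\ref{lem:drift})\\
Lasso error & Enlarged cone, a sample-size condition, cases for small and large corruption & $\min\{u,v\}\le\sqrt{uv}$ (Lemma~\ref{lem:lasso})\\
Forced design & Nets on all supports, sparse operator norms, block decomposition & Integer test vectors and a second moment (Lemma~\ref{lem:events})\\
Width sums & Three separate arguments, including summation by parts & One sorting argument (Lemma~\ref{lem:sort})\\
Master & The EXP4.P theorem, reindexing and padding, two further tail bounds & A direct bound in expectation (Lemma~\ref{lem:master})\\
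\bottomrule
\end{tabularx}
\end{table}

\subsection{Main Contributions}

\xhdr{1. One potential for prices, accounting, and stopping.}
The prices are the gradient of a soft maximum of the recorded overspending. The increments of this potential supply the price terms of the Lagrangian, and its final value pays for the rounds lost to stopping. No comparator price or dual regret is needed. The bound has explicit constants, and its price-learning term no longer involves the largest budget.

\xhdr{2. Sparse estimation without cones or nets.}
On a Euclidean ball, the quadratic $\ell_1$ tolerance in the curvature condition can be replaced by a linear one, which the penalty absorbs like noise. This improves the constants $(7,4)$ in the Lasso error bound to $(3,2)$ and removes its sample-size requirement. Under forced exploration, curvature needs to be checked only on integer vectors.

\xhdr{3. One counting argument for all regimes.}
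The sum of widths depends only on how often a recommended action has few samples. Using this count replaces the recommendation-coverage factor $\chi$ by $\sqrt\chi$ in the leading on-policy term for Shared-Grid. It also gives a sublinear bound when recommendation coverage is not assumed.

\xhdr{Relation to closest work.}
The model, algorithms, calibrations, and guarantees are due to \citet{wang}, and we know of no other proof of them. Theorem~\ref{thm:known} and Corollary~\ref{cor:known} imply the theorem and corollaries of their Section~4. Theorem~\ref{thm:unknown} and Corollary~\ref{cor:unknown} imply those of their Section~5.4. We invoke none of their lemmas. The routine steps (feasibility, optimism, the coordinate noise bound, and tuning of the exploration rate) are essentially theirs and are included for completeness.

\subsection{Related Work}

\xhdr{Primal--dual allocation and drift.}
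\citet{ad} combine optimism with online prices and use a scale $Z\ge\mathrm{OPT}/B$ to pay for early stopping. We use their scale in the same way. Their analysis passes through the regret of the price learner, as do those of \citet{blm} and \citet{wang}. Ours follows the drift-plus-penalty method \citep{neely}, which \citet{llsy}, \citet{cze}, and \citet{gl} apply to other constrained bandit algorithms. The potential is the usual one for exponential weights, and it also appears inside the dual-regret lemma of \citet{wang}.

\xhdr{Sparse regression.}
Cone arguments are the standard route from restricted strong convexity to Lasso error bounds \citep{nrwy}. \citet{lw} use an $\ell_1$-type side constraint to absorb the tolerance into the penalty, and Lemma~\ref{lem:lasso} adapts this idea to a Euclidean constraint. Our design argument is Maurey's empirical method, as used in the transfer principle of \citet[Lemma~5.1]{oliveira}. The random vectors in that argument take finitely many values, so we can take a union bound over them directly.

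\xhdr{Width sums and expert advice.}
\citet{rvr} bound a sum of widths by sorting it and counting the large terms, and we do the same with sample counts. The master in Shared-Grid is EXP4.P \citep{bllrs}. Our weight calculation follows that paper and \citet{acfs}, and our exponential-moment step follows the treatment of EXP3.P by \citet{bcb}. We center that step at conditional mean payoffs, so the outcome noise needs no separate argument.

\section{Model and Benchmark}

\subsection{Outcomes and Feedback}

There are $T$ rounds, $m$ resources with budgets $B\in(0,\infty)^m$, and actions $\Aset=[K]$. The set $\Aset_0=\Aset\cup\{\Null\}$ adds an action whose outcomes are all zero. In round $t$ the learner sees a context $x_t\in\R^d$, picks $a_t\in\Aset_0$, and observes $r_t(a_t)$ and $b_t(a_t)$, where
\[
r_t(a)=r^0(a,x_t)+\eta^r_t(a)+c^r_t(a),\qquad
b_t(a)=b^0(a,x_t)+\eta^b_t(a)+c^b_t(a).
\]
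The three summands are the clean mean, the noise, and the corruption. Every reward and consumption coordinate lies in $[0,1]$, both with and without its corruption term.

Let $\F_{t-1}$ contain everything generated before round $t$, observed or not. Corruption may depend on $\F_{t-1}$, $x_t$, and the current noise. Given $(\F_{t-1},x_t)$, the learner's round-$t$ randomization is independent of the round-$t$ noise and corruption of all actions.

\begin{assumption}[Sparse linear model]\label{ass:model}
Given $\F_{t-1}$, the context $x_t$ has a fixed law $\mathcal D$ on the Euclidean unit ball. Given $(\F_{t-1},x_t)$, each noise coordinate is centered and sub-Gaussian, with parameter $\sigma_r$ for rewards and $\sigma_b$ for consumptions. Each of $r^0(a,\cdot)$ and $b_i^0(a,\cdot)$ is linear, with a coefficient vector that has at most $s$ nonzero entries and Euclidean norm at most $R$. Here $s\ge1$ and $R>0$ are supplied bounds.
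\end{assumption}

In particular, the clean means lie in $[0,1]$ almost surely.

\subsection{Benchmark and Corruption Budget}

For a fixed randomized rule $y(\cdot\mid x)$ on $\Aset_0$, let $\bar r(y)$ and $\bar b(y)$ be the means of $r^0(a,x)$ and $b^0(a,x)$ when $x\sim\mathcal D$ and $a\sim y(\cdot\mid x)$. The benchmark and the regret are
\[
\VUB=\max\{T\bar r(y):T\bar b(y)\le B\},\qquad
\Reg(T)=\VUB-\E\sum_{t=1}^Tr^0(a_t,x_t).
\]
Fix an optimal rule $y^\star$.

\begin{assumption}[Price scale]\label{ass:Z}
The scale $Z>0$ satisfies $ZB_i\ge\VUB$ for every $i$.
\end{assumption}

Put $h=1+Z$. Corruption is measured by
\[
c_t=\max_{a\in\Aset}\{|c_t^r(a)|+Z\|c_t^b(a)\|_\infty\},\qquad
C_Z=\sum_{t=1}^Tc_t,\qquad C_b=\sum_{t=1}^T\|c_t^b(a_t)\|_\infty ,
\]
so that $ZC_b\le C_Z\le hT$.

\subsection{Budget Feasibility}

Let $U_t=\sum_{u<t}b_u(a_u)$. Round $t$ is \emph{active}, written $I_t=1$, if $U_t\le B-\one$ coordinatewise. Otherwise $I_t=0$ and the learner plays $\Null$. Thus $I_t$ is $\F_{t-1}$-measurable, and the active rounds are $1,\dots,\tau$ for some $0\le\tau\le T$. Define
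\[
\Viol_{\rm obs}=\max_i\,[U_{T+1,i}-B_i]_+,\qquad
\Viol_{\rm cl}=\max_i\Bigl[U_{T+1,i}-\sum_tc^b_{t,i}(a_t)-B_i\Bigr]_+ .
\]

\begin{proposition}[Feasibility]\label{prop:feas}
On every realization, $\Viol_{\rm obs}=0$ and $\Viol_{\rm cl}\le C_b\le C_Z/Z$.
\end{proposition}
\begin{proof}
The account changes only on active rounds, where $U_{t+1}\le U_t+\one\le B$. Removing the corruption changes each coordinate of $U_{T+1}$ by at most $C_b$.
\end{proof}

\section{Estimation and Optimistic Allocation}

This section recalls the components that the two algorithms of \citet{wang} share.

\subsection{Lasso Predictions and Radii}\label{sec:lasso}

The estimator takes constants $\kappa,\upsilon>0$, an integer $n_0\ge1$, and levels $\dest,\dcov\in(0,1)$. Set
\[
\ell=\log\frac{16eK(m+1)dT}{\min\{\dest,\dcov\}},\qquad H_T=1+\log(1+T).
\]
Each action has $m+1$ \emph{channels}, one for its reward and one for each resource. They are fitted on the samples that the algorithm \emph{retains} for that action. Let $N_a(t)$ be the number retained for $a$ before round $t$.

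For one channel with $n\ge1$ samples, write the responses as $y=X\theta^\star+\eta+\zeta$, where the rows of $X$ are the contexts, $\eta$ is the noise, and $\zeta$ is the corruption. The fit $\wh\theta$ lies in the ball $\|\theta\|_2\le R$ and minimizes
\begin{equation}\label{eq:lasso}
\frac{\|y-X\theta\|_2^2}{2n}+\rho_n\|\theta\|_1,\qquad
\rho_n=4\bigl(\sigma+R\sqrt{\kappa\upsilon}\bigr)\sqrt{2\ell/n},
\end{equation}
over that ball, up to an additive error $s\rho_n^2/(8\kappa)$. Here $\sigma$ is $\sigma_r$ or $\sigma_b$, and we write $\rho_n^r$ or $\rho_n^b$ accordingly. With no samples the fit is zero. The design has \emph{restricted strong convexity} if
\begin{equation}\label{eq:rsc}
\frac{\|Xu\|_2^2}{n}\ge\kappa\|u\|_2^2-\frac{\upsilon\ell}{n}\|u\|_1^2\qquad\text{for all }u\in\R^d.
\end{equation}

\begin{proposition}[Estimation error]\label{prop:lasso}
Under Assumption~\ref{ass:model}, with probability at least $1-\dest$, every fit whose design satisfies \eqref{eq:rsc} obeys
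\begin{equation}\label{eq:error}
\|\wh\theta-\theta^\star\|_2\le\frac{3\rho_n\sqrt s}{\kappa}+\frac{2\|\zeta\|_1}{\kappa n}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:est}. The predictions $\wh r_{a,t}$ and $\wh b_{a,i,t}$ are the fitted values at $x_t$, clipped to $[0,1]$. We keep the original radii. For a proposed corruption bound $\Gamma$ and $n=N_a(t)$, they equal one if $n<n_0$, and otherwise
\[
\beta^{r,\Gamma}_{a,t}=\min\Bigl\{1,\frac{7\rho_n^r\sqrt s}{\kappa}+\frac{4\Gamma}{\kappa n}\Bigr\},\qquad
\beta^{b,\Gamma}_{a,i,t}=\min\Bigl\{1,\frac{7\rho_n^b\sqrt s}{\kappa}+\frac{4\Gamma}{Z\kappa n}\Bigr\}.
\]

\subsection{Recommendations and Prices}

The allocation rule accepts any predictions and nonnegative radii computed from the observed history and $x_t$. Put $\beta^\Gamma_t(a)=\beta^{r,\Gamma}_{a,t}+Z\max_i\beta^{b,\Gamma}_{a,i,t}$. The recommendation for $\Gamma$ is
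\begin{equation}\label{eq:rec}
\wh a_t^\Gamma\in\argmax_{a\in\Aset_0}\bigl\{\wh F_t(a)+\beta_t^\Gamma(a)\bigr\},\qquad
\wh F_t(a)=\wh r_{a,t}-Z\sum_i\lambda_{t,i}\wh b_{a,i,t},
\end{equation}
with $\wh F_t(\Null)=\beta^\Gamma_t(\Null)=0$ and a fixed rule for ties.

The prices $\lambda_t$ are the first $m$ coordinates of a probability vector on $m+1$ points. This vector starts uniform. After each active round it is reweighted exponentially, with stepsize $\eta_q>0$ and gains $(b_t(a_t)-B/T,\,0)$. On active rounds, therefore,
\begin{equation}\label{eq:prices}
\lambda_{t,i}=\frac{e^{\eta_qG_{t,i}}}{1+\sum_{j=1}^me^{\eta_qG_{t,j}}},\qquad G_t=U_t-\frac{(t-1)B}{T}.
\end{equation}
Our price-learning term is
\[
\DT=Z\Bigl[\frac{\log(m+1)}{\eta_q}+\frac{\eta_qT}{2}\Bigr].
\]
The term $\mathcal D_T$ of \citet{wang} has $(1+\max_iB_i/T)^2$ in place of $1/2$, so $\DT\le\mathcal D_T$ for every stepsize.

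\subsection{Estimator Interface and Design Conditions}

An algorithm has a set $\mathcal G$ of candidate corruption bounds and an initialization length $\tin\ge0$. Let $\mathcal R^0\ge0$ and $\psi(\cdot)\ge0$ be deterministic. The \emph{interface holds at level $\delta$} if, on one event of probability at least $1-\delta$, every $\Gamma\in\mathcal G$ with $\Gamma\ge C_Z$ satisfies
\begin{gather}
|\wh r_{a,t}-r^0(a,x_t)|\le\beta^{r,\Gamma}_{a,t},\quad
|\wh b_{a,i,t}-b^0_i(a,x_t)|\le\beta^{b,\Gamma}_{a,i,t}
\quad(a\in\Aset,\ i\in[m],\ \tin<t\le\tau),\label{eq:point}\\
2\sum_{\tin<t\le\tau}\beta_t^\Gamma(\wh a_t^\Gamma)\le\mathcal R^0+\psi(\Gamma).\label{eq:cum}
\end{gather}
The theorems ask nothing else of the estimator. For the Lasso, the interface follows from one of two hypotheses, according to whether samples come from forced exploration (FE) or from on-policy play (OP).

\begin{assumption}[Population design, for FE]\label{ass:pop}
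For known $\kappa_x,L_x>0$ and $x\sim\mathcal D$, we have $\Sigma:=\E xx^\top\succeq\kappa_xI_d$ and $\E\exp\{\langle v,x\rangle^2/(L_x^2\|v\|_2^2)\}\le2$ for all $v\ne0$.
\end{assumption}

Under this assumption the estimator is calibrated by
\begin{equation}\label{eq:cal}
D_x=4096L_x^4/\kappa_x^2,\qquad\kappa=\kappa_x/2,\qquad\upsilon=16\kappa D_x,\qquad n_0=\lceil4096sD_x\ell\rceil .
\end{equation}

\begin{condition}[Realized design, for OP]\label{cond:op}
For the supplied $(\kappa,\upsilon,n_0)$, with probability at least $1-\dcov$, every retained design with at least $n_0$ rows satisfies \eqref{eq:rsc}.
\end{condition}

In either case put $A=28\sqrt{2s\ell}\,(\sigma_r+Z\sigma_b+hR\sqrt{\kappa\upsilon})/\kappa$. By their definition, the Lasso radii satisfy
\begin{equation}\label{eq:envelope}
\beta_t^\Gamma(a)\le h\ \text{ always},\qquad
\beta_t^\Gamma(a)\le\frac{A}{\sqrt n}+\frac{8\Gamma}{\kappa n}\ \text{ if }n=N_a(t)\ge n_0 .
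\end{equation}

\section{Guarantees with Known Corruption}

\subsection{The Algorithm}

\ROPD{} receives a deterministic $\Gamma$ with $C_Z\le\Gamma$ on every realization. Here $\mathcal G=\{\Gamma\}$ and $\tin=0$. On an active round it draws a fresh coin $e_t\sim\mathrm{Bernoulli}(\epsilon_t)$. It plays a uniform action from $\Aset$ if $e_t=1$, and $\wh a_t^\Gamma$ otherwise. In FE mode it retains the rounds with $e_t=1$. In OP mode $\epsilon_t=0$, and it retains all non-null plays.

\subsection{Regret and Resource Bounds}

\begin{theorem}[Known corruption]\label{thm:known}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:Z} hold and that the interface holds at level $\delta$. Then \ROPD{} satisfies
\[
\Reg(T)\le\mathcal R^0+\psi(\Gamma)+\Gamma+h\sum_{t=1}^T\epsilon_t+\DT+Z+h\delta T .
\]
On every realization, $\Viol_{\rm obs}=0$ and $\Viol_{\rm cl}\le C_b\le C_Z/Z\le\Gamma/Z$.
\end{theorem}

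\xhdr{Proof overview.}
Add $Z$ times a soft maximum of $(0,G_{t,1},\dots,G_{t,m})$ to the regret accumulated before round $t$. In expectation, an active round raises this sum by at most the Lagrangian suboptimality of $a_t$, the priced corruption, and $Z\eta_q/2$. When play stops, the sum is at least the regret over the whole horizon minus $Z$. Optimism bounds the suboptimality by twice the width. Appendix~\ref{app:known} has the details.

\subsection{Explicit Rates}

The tuned exploration probability is
\begin{equation}\label{eq:eps}
\epsilon=\min\bigl\{\tfrac12,\max\{\epsilon',\epsilon''\}\bigr\},\qquad
\epsilon'=\Bigl(\frac{A^2K}{h^2T}\Bigr)^{1/3},\qquad\epsilon''=\sqrt{\frac{K(n_0+\ell)}{T}} .
\end{equation}

\begin{corollary}[Known corruption: Lasso rates]\label{cor:known}
Under Assumptions~\ref{ass:model} and~\ref{ass:Z}, run \ROPD{} with the estimator of Section~\ref{sec:lasso}. The following hold with a universal constant $C$ and $\delta=\dest+\dcov$.
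\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Forced exploration.} Under Assumption~\ref{ass:pop} and \eqref{eq:cal}, for any constant $\epsilon_t=\epsilon\in(0,1/2]$,
\[
\Reg(T)\le C\Bigl[\frac{hK(n_0+\ell)}{\epsilon}+A\sqrt{\frac{KT}{\epsilon}}+h\epsilon T+\Bigl(1+\frac{KH_T}{\kappa\epsilon}\Bigr)\Gamma+\DT+Z\Bigr]+h\delta T .
\]
With the choice \eqref{eq:eps}, the first three terms in the bracket may be replaced by
\[
h^{1/3}A^{2/3}K^{1/3}T^{2/3}+h\sqrt{K(n_0+\ell)T}.
\]
\item \textbf{On-policy learning.} Under Condition~\ref{cond:op},
\[
\Reg(T)\le C\Bigl[hKn_0+A\sqrt{KT}+\Bigl(1+\frac{KH_T}{\kappa}\Bigr)\Gamma+\DT+Z\Bigr]+h\delta T .
\]
\end{enumerate}
\end{corollary}

Take budgets of order $T$, $Z=T/\min_iB_i$, $\eta_q\asymp T^{-1/2}$, failure levels of order $T^{-2}$, and $n_0$ polylogarithmic in $T$, with the other parameters fixed. The two bounds then read $\wt O(T^{2/3}+\Gamma T^{1/3})$ and $\wt O(\sqrt T+\Gamma)$.

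\section{Guarantees with Unknown Corruption}

\subsection{Candidates and Master}

Shared-Grid uses $\mathcal G=\{0\}\cup\{2^j:0\le j\le\lceil\log_2(hT)\rceil\}$. Let $\Gamma^\star$ be the smallest candidate that is at least $C_Z$. It is random, and it is at most $\max\{1,2C_Z\}$. All candidates use the same fits and prices in \eqref{eq:rec}.

The first $\tin$ rounds follow a fixed cycle through $\Aset$ for as long as they are active, and their samples are retained. Later rounds use the exploration coins and retention rules of \ROPD. An active round with $t>\tin$ and $e_t=0$ is a \emph{master round}, indicated by $J_t=1$.

On master rounds the action is chosen by EXP4.P. There are $M=|\mathcal G|+1$ experts and $K_0=K+1$ actions. The advice $\xi_{t,\Gamma}$ of candidate $\Gamma$ is the point mass at $\wh a_t^\Gamma$, and the advice $\xi_{t,\rm unif}$ of the last expert is uniform on $\Aset_0$. For $\delta_{\rm master}\in(0,1)$, set
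\[
L=\log\frac{3M}{\delta_{\rm master}},\qquad
p_{\min}=\min\Bigl\{\frac1{2K_0},\sqrt{\frac{\log M}{K_0T}}\Bigr\},\qquad
\gamma=\sqrt{\frac{L}{K_0T}} .
\]
The weights start at $w_{1,j}=1$ and change only on master rounds. With $W_t=\sum_jw_{t,j}$, the master draws $a_t$ from
\[
p_t(a)=(1-K_0p_{\min})\sum_j\frac{w_{t,j}}{W_t}\xi_{t,j}(a)+p_{\min}.
\]
Its payoff is $Y_t(a)=(r_t(a)-Z\lambda_t^\top b_t(a)+Z)/h\in[0,1]$, and its update is
\[
\wt Y_t(a)=\frac{\one\{a_t=a\}Y_t(a)+\gamma}{p_t(a)},\qquad
z_{t,j}=\sum_a\xi_{t,j}(a)\wt Y_t(a),\qquad
w_{t+1,j}=w_{t,j}e^{p_{\min}z_{t,j}/2}.
\]

\subsection{Regret and Resource Bounds}

Put $\Reg_{\rm mst}=6h\sqrt{K_0TL}$. The corresponding term of \citet{wang} has the constant $20$.

\begin{theorem}[Unknown corruption]\label{thm:unknown}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:Z} hold and that the interface holds at level $\delta$. Then Shared-Grid satisfies
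\[
\Reg(T)\le\mathcal R^0+\E[\psi(\Gamma^\star)+3\Gamma^\star]+h\tin+h\sum_{t=1}^T\epsilon_t+\Reg_{\rm mst}+\DT+Z+h\delta T .
\]
On every realization, $\Viol_{\rm obs}=0$ and $\Viol_{\rm cl}\le C_b\le C_Z/Z\le\Gamma^\star/Z$.
\end{theorem}

\xhdr{Proof overview.}
The drift inequality holds for any way of choosing actions, and optimism applies to the candidate $\Gamma^\star$. Appendix~\ref{app:unknown} supplies the remaining comparison between that candidate and the master.

\subsection{Explicit Rates}

For the on-policy rate, \citet{wang} impose one more condition.

\begin{condition}[Recommendation coverage]\label{cond:rec}
For some $\chi\ge1$ and $n_{\rm cand}\ge0$, with probability at least $1-\delta_{\rm cand}$,
\[
\sum_{\tin<u<t}I_u\one\{\wh a_u^\Gamma=a\}\le n_{\rm cand}+\chi N_a(t)\qquad(\Gamma\in\mathcal G,\ a\in\Aset,\ t\le T+1).
\]
\end{condition}

\begin{corollary}[Unknown corruption: Lasso rates]\label{cor:unknown}
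Under Assumptions~\ref{ass:model} and~\ref{ass:Z}, run Shared-Grid with the estimator of Section~\ref{sec:lasso}. Put $\mathcal M=h\tin+\Reg_{\rm mst}+\DT+Z$. The following hold with a universal constant $C$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Forced exploration.} Both statements of Corollary~\ref{cor:known}(i) hold with $\E\Gamma^\star$ in place of $\Gamma$ and $\mathcal M$ in place of $\DT+Z$.
\item \textbf{On-policy learning.} Under Conditions~\ref{cond:op} and~\ref{cond:rec}, with $\delta=\dest+\dcov+\delta_{\rm cand}$,
\[
\Reg(T)\le C\Bigl[hK(\chi n_0+n_{\rm cand})+A\sqrt{\chi KT}+\Bigl(1+\frac{\chi KH_T}{\kappa}\Bigr)\E\Gamma^\star+\mathcal M\Bigr]+h\delta T .
\]
\item \textbf{On-policy learning without recommendation coverage.} Under Condition~\ref{cond:op} alone, with $\delta=\dest+2\dcov$,
\[
\Reg(T)\le C\Bigl[\frac{h(n_0+\ell)}{p_{\min}}+A\sqrt{\frac{T}{p_{\min}}}+\Bigl(1+\frac{H_T}{\kappa p_{\min}}\Bigr)\E\Gamma^\star+\mathcal M\Bigr]+h\delta T .
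\]
\end{enumerate}
\end{corollary}

\xhdr{Comparison of rates.}
The original form of (ii) has $\chi A\sqrt{KT}$ as its leading term and an additional term $Kn_{\rm cand}\E\Gamma^\star/\kappa$. The probability floor alone guarantees only $\chi=2/p_{\min}$, which makes that leading term linear in $T$ up to logarithms. Part (iii) gives $\wt O(T^{3/4}+\sqrt T\,\E\Gamma^\star)$ in this situation, under the scaling stated after Corollary~\ref{cor:known} and with $\tin=O(T^{3/4})$.

\section{Conclusion and Limitations}

The guarantees of \citet{wang} follow from five short lemmas, and their modular theorem for known corruption needs only one of them. As in their work, the on-policy rates assume informative realized designs, and the Lasso fits are assumed to reach the stated precision (their paper gives a solver that does so). We prove no lower bounds. In particular, we do not know whether the exponent $3/4$ from Corollary~\ref{cor:unknown}(iii) is tight for Shared-Grid.

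\appendix

\section{Lasso Error, Sampling Events, and Width Sums}\label{app:est}

This appendix is used only for Proposition~\ref{prop:lasso} and the two corollaries.

\subsection{The Lasso Error without a Cone}

\begin{lemma}[Deterministic error bound]\label{lem:lasso}
If \eqref{eq:rsc} holds and $\|X^\top\eta/n\|_\infty\le\sigma\sqrt{2\ell/n}$, then \eqref{eq:error} holds.
\end{lemma}
\begin{proof}
Write $\Delta=\wh\theta-\theta^\star$, $Q=\|X\Delta\|_2^2/n$, $\rho=\rho_n$, $\omega=\upsilon\ell/n$, and $\varepsilon=s\rho^2/(8\kappa)$. Using $Q\ge0$, \eqref{eq:rsc}, and $\|\Delta\|_2\le2R$, we get
\begin{equation}\label{eq:linear}
\kappa\|\Delta\|_2^2-Q\le\min\{\kappa\|\Delta\|_2^2,\ \omega\|\Delta\|_1^2\}
\le\sqrt{\kappa\omega}\,\|\Delta\|_2\|\Delta\|_1\le2R\sqrt{\kappa\omega}\,\|\Delta\|_1 .
\end{equation}
Let $J$ be the support of $\theta^\star$. Compare the objective \eqref{eq:lasso} at $\wh\theta$ and at the feasible point $\theta^\star$. Since the rows of $X$ have norm at most one,
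\[
\frac Q2\le\sigma\sqrt{2\ell/n}\,\|\Delta\|_1+\frac{\|\zeta\|_1}{n}\|\Delta\|_2+\rho\bigl(\|\Delta_J\|_1-\|\Delta_{J^c}\|_1\bigr)+\varepsilon .
\]
Add half of \eqref{eq:linear}. The coefficient of $\|\Delta\|_1$ becomes $\sigma\sqrt{2\ell/n}+R\sqrt{\kappa\omega}\le\rho/4$, so the coordinates outside $J$ contribute at most zero. With $\|\Delta_J\|_1\le\sqrt s\|\Delta\|_2$, this leaves
\[
\frac\kappa2\|\Delta\|_2^2\le\Bigl(\frac54\rho\sqrt s+\frac{\|\zeta\|_1}{n}\Bigr)\|\Delta\|_2+\varepsilon .
\]
For nonnegative numbers, $u^2\le bu+c$ implies $u\le b+\sqrt c$. Since $\sqrt{2\varepsilon/\kappa}=\rho\sqrt s/(2\kappa)$, we obtain \eqref{eq:error}.
\end{proof}

\subsection{Three Sampling Events}

We use the inequality of \citet{ville} in the following form. If $V_t$ is $\F_t$-measurable and $\E[e^{V_t}\mid\F_{t-1}]\le1$ for all $t$, then for every $z>0$,
\begin{equation}\label{eq:ville}
\Pr\Bigl(\sum_{u\le t}V_u>z\ \text{ for some }t\le T\Bigr)\le e^{-z}.
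\end{equation}

\begin{lemma}[Noise, design, and counts]\label{lem:events}
Under Assumption~\ref{ass:model}, the following hold for both algorithms.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item With probability at least $1-\dest$, every fit has $\|X^\top\eta/n\|_\infty\le\sigma\sqrt{2\ell/n}$.
\item In FE mode, under Assumption~\ref{ass:pop} and \eqref{eq:cal}, with probability at least $1-\dcov/2$, every retained design with $n\ge n_0$ rows satisfies \eqref{eq:rsc}.
\item Suppose that on each active round $t>\tin$, each $a\in\Aset$ gains a retained sample with probability at least $p>0$ given $\F_{t-1}$. Then, with probability at least $1-\dcov/2$,
\begin{equation}\label{eq:count}
t-\tin\le\frac2p\bigl(N_a(t+1)+\ell\bigr)\qquad(a\in\Aset,\ \tin<t\le\tau).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed action $a$, let $S_t$ indicate that round $t$ is retained for $a$.

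(i) If $\sigma=0$ there is no noise. Otherwise fix a channel with noise $\eta_t$, a coordinate $j$, a size $n\le T$, and $\vartheta=\pm\sqrt{2\ell/n}/\sigma$. Given $(\F_{t-1},x_t)$, the indicator $S_t$ is independent of $\eta_t$. Hence \eqref{eq:ville} applies to $V_t=S_t(\vartheta x_{t,j}\eta_t-\ell/n)$, and we take $z=\ell$. At the $n$th retention it gives $\vartheta(X^\top\eta)_j\le2\ell$, which is the required bound. The total failure probability is at most $2K(m+1)dTe^{-\ell}\le\dest$.

(ii) \emph{One direction.} Fix $n\ge n_0$ and $v\ne0$, and let $q(x)=\langle v,x\rangle^2/(L_x^2\|v\|_2^2)$. For $|\vartheta|\le1$, the power series gives $e^{\vartheta q}\le1+\vartheta q+\vartheta^2(e^q-1)$. Since $\E e^q\le2$, it follows that $\E e^{\vartheta q}\le e^{\vartheta\E q+\vartheta^2}$.

Take $\vartheta=\pm\kappa/(2L_x^2)$, which is allowed because $\kappa_x/L_x^2\le\E q\le1$. Then $\vartheta^2=256/D_x$. In FE mode $S_t$ is independent of $x_t$ given $\F_{t-1}$, including during initialization. So \eqref{eq:ville} applies to $V_t=S_t\{\vartheta(q(x_t)-\E q)-\vartheta^2\}$, and we take $z=n\vartheta^2$. Except with probability $2e^{-256n/D_x}$, the design $X$ at the $n$th retention, if that retention occurs, satisfies
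\begin{equation}\label{eq:direction}
|v^\top(X^\top X/n-\Sigma)v|\le\kappa\|v\|_2^2 .
\end{equation}

\emph{Integer directions.} Let $k=\lfloor n/(D_x\ell)\rfloor\ge4096$. At most $(2d+1)^k\le e^{k\ell}$ vectors $v\in\mathbb Z^d$ have $\|v\|_1\le k$, and $256n/D_x\ge(k+1)\ell$. Thus \eqref{eq:direction} holds for all of these vectors, all actions, and all $n\ge n_0$, except with probability $2KTe^{-\ell}\le\dcov/2$.

\emph{All directions.} On this event, $P=X^\top X/n-\Sigma+\kappa I_d$ satisfies $v^\top Pv\ge0$ for all these $v$, and $P_{jj}\le2\kappa$ for all $j$. Given $u$ with $\|u\|_1=1$, let $v$ be the sum of $k$ independent vectors, each equal to the signed coordinate vector $\operatorname{sign}(u_j)\mathbf e_j$ with probability $|u_j|$. Each summand has mean $u$, so
\[
0\le\E_v[v^\top Pv]=k(k-1)\,u^\top Pu+k\sum_j|u_j|P_{jj}\le k(k-1)\,u^\top Pu+2k\kappa .
\]
Hence $u^\top Pu\ge-2\kappa/(k-1)\ge-\upsilon\ell/n$, because $k-1\ge n/(8D_x\ell)$. Also $X^\top X/n\succeq P+\kappa I_d$, because $\Sigma\succeq2\kappa I_d$. By homogeneity, \eqref{eq:rsc} follows.

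(iii) On the rounds in question, $\E[e^{-S_t}\mid\F_{t-1}]\le1-p(1-1/e)\le e^{-p/2}$. Apply \eqref{eq:ville} to $V_t=I_t\one\{t>\tin\}(p/2-S_t)$ with $z=\ell$. The total failure probability is at most $Ke^{-\ell}\le\dcov/2$.
\end{proof}

Lemma~\ref{lem:lasso} and part (i) prove Proposition~\ref{prop:lasso}. If $\Gamma\ge C_Z$, then $\|\zeta\|_1\le\Gamma$ in a reward channel and $\|\zeta\|_1\le\Gamma/Z$ in a consumption channel. Contexts have norm at most one, and clipping leaves a prediction error no larger than before and no larger than one. Therefore:
\begin{equation}\label{eq:valid}
\parbox{0.85\linewidth}{On the event in (i), if every design with at least $n_0$ rows satisfies \eqref{eq:rsc}, then \eqref{eq:point} holds for all $\Gamma\ge C_Z$ at once.}
\end{equation}

\subsection{Summing the Widths by Sorting}

Fix a realization and a candidate $\Gamma$. Let $\mathcal N(n)$ be the number of rounds $\tin<t\le\tau$ on which $\wh a_t^\Gamma$ is a non-null action $a$ with $N_a(t)<n$.

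\begin{lemma}[Sorting]\label{lem:sort}
Let $\alpha>0$ and $\alpha_0\ge0$. If $\mathcal N(n)\le\alpha n+\alpha_0$ for all integers $n\ge1$, then the Lasso radii satisfy \eqref{eq:cum} with
\[
\mathcal R^0=2h\lceil\alpha n_0+\alpha_0\rceil+4A\sqrt{\alpha T},\qquad\psi(\Gamma)=16\alpha H_T\Gamma/\kappa .
\]
\end{lemma}
\begin{proof}
Null recommendations have width zero. Sort the other rounds by the sample count of the recommended action, smallest first. The first $\lceil\alpha n_0+\alpha_0\rceil$ of them have width at most $h$ each. If the $j$th of the remaining rounds has count $n$, then
\[
\alpha n_0+\alpha_0+j\le\mathcal N(n+1)\le\alpha(n+1)+\alpha_0,
\]
so $n\ge n_0-1+j/\alpha$. As $n$ and $n_0\ge1$ are integers, $n\ge n_0$ and $n\ge j/\alpha$. By \eqref{eq:envelope}, this round has width at most $A\sqrt{\alpha/j}+8\alpha\Gamma/(\kappa j)$. Sum over $j\le T$ and double.
\end{proof}

If $t$ is the last round counted by $\mathcal N(n)$ and $a=\wh a_t^\Gamma$, then $N_a(t+1)\le n$ and $\mathcal N(n)\le t-\tin$. So on the event \eqref{eq:count}, every candidate satisfies
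\begin{equation}\label{eq:profile}
\mathcal N(n)\le2(n+\ell)/p\qquad(n\ge1).
\end{equation}

\section{Proofs for Known Corruption}\label{app:known}

\subsection{The Drift Inequality}\label{app:drift}

On an active round, define the clean score and its gap by
\[
F_t(a)=r^0(a,x_t)-Z\lambda_t^\top b^0(a,x_t),\qquad\gap_t(a)=\max_{a'\in\Aset_0}F_t(a')-F_t(a).
\]
Since $\lambda_t\ge0$ and $\|\lambda_t\|_1\le1$, scores lie in $[-Z,1]$ and gaps lie in $[0,h]$.

\begin{lemma}[Drift]\label{lem:drift}
Under Assumptions~\ref{ass:model} and~\ref{ass:Z}, with the prices \eqref{eq:prices}, any rule for choosing actions on active rounds satisfies
\[
\Reg(T)\le\E\sum_{t\le\tau}\gap_t(a_t)+Z\,\E C_b+\DT+Z .
\]
\end{lemma}
\begin{proof}
Write $\bar r=\bar r(y^\star)=\VUB/T$ and $\bar b=\bar b(y^\star)\le B/T$. Let
\[
\Phi(G)=\frac1{\eta_q}\log\Bigl(1+\sum_{i=1}^me^{\eta_qG_i}\Bigr)\ \ge\ \max\{0,G_1,\dots,G_m\},\qquad\Phi_t=\Phi(G_t).
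\]
The function $\Phi$ increases in each coordinate, $\nabla\Phi(G_t)=\lambda_t$, and $\nabla^2\Phi\preceq\eta_q\operatorname{diag}(\nabla\Phi)$. We have $G_{t+1}\le G_t+b_t(a_t)-\bar b$ and $\|b_t(a_t)-\bar b\|_\infty\le1$. On an active round, Taylor's theorem therefore gives $\Phi_{t+1}-\Phi_t\le\lambda_t^\top(b_t(a_t)-\bar b)+\eta_q/2$. Equivalently,
\begin{equation}\label{eq:drift}
\bar r-r^0(a_t,x_t)+Z(\Phi_{t+1}-\Phi_t)
\le(\bar r-Z\lambda_t^\top\bar b)-F_t(a_t)+Z\lambda_t^\top\bigl(\eta_t^b(a_t)+c_t^b(a_t)\bigr)+\frac{Z\eta_q}{2}.
\end{equation}

Condition on $\F_{t-1}$, which fixes $I_t$ and $\lambda_t$. The quantity $\bar r-Z\lambda_t^\top\bar b$ is the mean score of $y^\star$, so it is at most $\E[\max_aF_t(a)\mid\F_{t-1}]$. The noise term has mean zero, because $a_t$ is independent of the current noise given $(\F_{t-1},x_t)$. Summed over the active rounds, the right side of \eqref{eq:drift} thus has expectation at most
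\[
\E\sum_{t\le\tau}\gap_t(a_t)+Z\,\E C_b+Z\eta_qT/2 .
\]

For the left side, we claim that $Z\Phi_{\tau+1}\ge(T-\tau)\bar r-Z$. This is clear if $\tau=T$. Otherwise $U_{\tau+1,i}>B_i-1$ for some $i$, and Assumption~\ref{ass:Z} gives
\[
Z\Phi_{\tau+1}\ge ZG_{\tau+1,i}>ZB_i(1-\tau/T)-Z\ge(T-\tau)\bar r-Z .
\]
Since $\Phi_1=\log(m+1)/\eta_q$, the left side of \eqref{eq:drift} sums to at least
\[
\VUB-\sum_{t=1}^Tr^0(a_t,x_t)-Z-Z\log(m+1)/\eta_q .
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
When \eqref{eq:point} holds, $|\wh F_t(a)-F_t(a)|\le\beta_t^\Gamma(a)$ for all $a\in\Aset_0$. By \eqref{eq:rec},
\begin{equation}\label{eq:optimism}
\max_aF_t(a)\le\wh F_t(\wh a_t^\Gamma)+\beta_t^\Gamma(\wh a_t^\Gamma)\le F_t(\wh a_t^\Gamma)+2\beta_t^\Gamma(\wh a_t^\Gamma).
\end{equation}
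By \eqref{eq:cum}, the sum $\sum_{t\le\tau}\gap_t(\wh a_t^\Gamma)$ is then at most $\mathcal R^0+\psi(\Gamma)$ on the interface event. It is at most $hT$ elsewhere. Since $\gap_t(a_t)\le\gap_t(\wh a_t^\Gamma)+he_t$,
\[
\E\sum_{t\le\tau}\gap_t(a_t)\le\mathcal R^0+\psi(\Gamma)+h\delta T+h\sum_t\epsilon_t .
\]
Apply Lemma~\ref{lem:drift} with $ZC_b\le\Gamma$. The resource bounds are Proposition~\ref{prop:feas}.
\end{proof}

\subsection{Proof of the Explicit Rates}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
(i) Work on the three events of Lemma~\ref{lem:events}, with $p=\epsilon/K$. They fail with total probability at most $\delta$. Pointwise confidence follows from \eqref{eq:valid}. By \eqref{eq:profile}, Lemma~\ref{lem:sort} applies with $\alpha=2K/\epsilon$ and $\alpha_0=2K\ell/\epsilon$. Theorem~\ref{thm:known} now gives the first bound.

The first three terms of that bound add up to $hT\{(\epsilon'')^2/\epsilon+(\epsilon')^{3/2}/\sqrt\epsilon+\epsilon\}$, and their claimed replacement is $hT(\epsilon'+\epsilon'')$. If $\epsilon=\max\{\epsilon',\epsilon''\}$, the sum is at most $3hT(\epsilon'+\epsilon'')$. Otherwise the cap in \eqref{eq:eps} is active, and $\Reg(T)\le T\le2hT(\epsilon'+\epsilon'')$.

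(ii) Pointwise confidence follows from \eqref{eq:valid} and Condition~\ref{cond:op}. Every non-null recommendation is played and retained, so each action contributes at most $n$ rounds to $\mathcal N(n)$. Apply Lemma~\ref{lem:sort} with $\alpha=K$ and $\alpha_0=0$, and then Theorem~\ref{thm:known}.
\end{proof}

\section{Proofs for Unknown Corruption}\label{app:unknown}

\subsection{The Master in Expectation}

\begin{lemma}[Clean-score regret of the master]\label{lem:master}
Under Assumption~\ref{ass:model},
\[
\E\max_{\Gamma\in\mathcal G}\sum_tJ_t\bigl(F_t(\wh a_t^\Gamma)-F_t(a_t)\bigr)\le\Reg_{\rm mst}+2\,\E C_Z .
\]
\end{lemma}
\begin{proof}
Write $D=\sqrt{K_0TL}$ and $p=p_{\min}$. If $T<4K_0L$, the left side is at most $hT\le2hD$. Otherwise $p=\sqrt{\log M/(K_0T)}\le\gamma\le1/(2K_0)$, and each of $K_0pT$, $K_0\gamma T$, $(\log M)/p$, and $(\log M)/\gamma$ is at most $D$.

\emph{Weights.} Let $S=\max_j\sum_tJ_tz_{t,j}$, where $j$ ranges over all experts. On a master round, $p_t(a)\wt Y_t(a)\le2$, so $0\le pz_{t,j}/2\le1$. Use $e^u\le1+u+u^2$ on $[0,1]$, Jensen's inequality $z_{t,j}^2\le\sum_a\xi_{t,j}(a)\wt Y_t(a)^2$, and the definition of $p_t$ to get
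\[
(1-K_0p)\,\frac2p\log\frac{W_{t+1}}{W_t}
\le\sum_ap_t(a)\wt Y_t(a)\Bigl(1+\frac p2\wt Y_t(a)\Bigr)
\le Y_t(a_t)+K_0\gamma+K_0p\,z_{t,\rm unif}.
\]
Sum over the master rounds. Since $\log(W_{T+1}/W_1)\ge pS/2-\log M$,
\begin{equation}\label{eq:weights}
(1-2K_0p)S\le\sum_tJ_tY_t(a_t)+3D .
\end{equation}

\emph{Mean payoffs.} Let $\E_t$ denote expectation given $(\F_{t-1},x_t,e_t)$, which fixes $J_t$, $p_t$, and all recommendations. Put $\bar Y_t(a)=\E_tY_t(a)$. On a master round, $a_t\sim p_t$ is conditionally independent of $Y_t$. Since $e^{-u}\le1-u+u^2$ for $u\ge0$,
\[
\E_te^{-\gamma\wt Y_t(a)}\le e^{-\gamma^2/p_t(a)}\Bigl(1-\gamma\bar Y_t(a)+\frac{\gamma^2}{p_t(a)}\Bigr)\le e^{-\gamma\bar Y_t(a)}.
\]
By iterated conditioning, $E_\Gamma=\sum_tJ_t(\bar Y_t(\wh a_t^\Gamma)-z_{t,\Gamma})$ satisfies $\E e^{\gamma E_\Gamma}\le1$ for each candidate. Jensen's inequality gives $\E\max_\Gamma E_\Gamma\le(\log M)/\gamma\le D$. So $\bar S=\max_\Gamma\sum_tJ_t\bar Y_t(\wh a_t^\Gamma)$ satisfies $\E\bar S\le\E S+D$. Using $\bar S\le T$ and \eqref{eq:weights},
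\begin{equation}\label{eq:meanpay}
\E\bar S\le(1-2K_0p)(\E S+D)+2K_0pT\le\E\sum_tJ_t\bar Y_t(a_t)+6D .
\end{equation}

\emph{Clean scores.} The noise is centered under $\E_t$, so $|h\bar Y_t(a)-Z-F_t(a)|\le\E_tc_t$ for every $a$. Hence the maximum in the lemma is at most $h\{\bar S-\sum_tJ_t\bar Y_t(a_t)\}+2\sum_tJ_t\E_tc_t$. Take expectations and apply \eqref{eq:meanpay}.
\end{proof}

\subsection{Proofs of the Theorem and the Explicit Rates}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Initialization rounds and forced rounds have gap at most $h$. On every realization, therefore,
\[
\sum_{t\le\tau}\gap_t(a_t)\le h\tin+h\sum_{\tin<t\le\tau}e_t+\sum_tJ_t\gap_t(\wh a_t^{\Gamma^\star})+\max_{\Gamma\in\mathcal G}\sum_tJ_t\bigl(F_t(\wh a_t^\Gamma)-F_t(a_t)\bigr).
\]
By \eqref{eq:optimism} and \eqref{eq:cum}, the third term is at most $\mathcal R^0+\psi(\Gamma^\star)$ on the interface event, and it is at most $hT$ elsewhere. Take expectations, apply Lemmas~\ref{lem:master} and~\ref{lem:drift}, and use $ZC_b+2C_Z\le3\Gamma^\star$. The resource bounds are again Proposition~\ref{prop:feas}.
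\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
Pointwise confidence follows from \eqref{eq:valid}, together with Lemma~\ref{lem:events}(ii) in part (i) and Condition~\ref{cond:op} in parts (ii) and (iii). By Lemma~\ref{lem:sort} and Theorem~\ref{thm:unknown}, it remains to bound $\mathcal N(n)$ for all candidates at once.

For (i), use \eqref{eq:profile} with $p=\epsilon/K$. For (iii), every active round after initialization is a master round and every non-null play is retained, so \eqref{eq:profile} holds with $p=p_{\min}$. In both cases $\alpha=2/p$ and $\alpha_0=2\ell/p$, at a cost of $\dcov/2$ in failure probability.

For (ii), fix $a$, and let $t$ be the last round counted by $\mathcal N(n)$ with $\wh a_t^\Gamma=a$. Then $N_a(t+1)\le n$. Condition~\ref{cond:rec} at time $t+1$ shows that $a$ contributes at most $\chi n+n_{\rm cand}$ rounds to $\mathcal N(n)$. So we may take $\alpha=\chi K$ and $\alpha_0=Kn_{\rm cand}$.
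\end{proof}

\end{document}
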